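\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsthm,amsmath,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\mTr{\bm{m}}
\newcommand\PTr{\bm{P}}
\newcommand\cA{\mathcal{A}}
\newcommand\cG{\mathcal{G}}
\newcommand\one{\mathbf{1}}
\newcommand\dd{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Sharp Error Estimates for Statistical Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
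\maketitle

\begin{abstract}
Statistical linearization replaces the mean and covariance of a stochastic control system by the solution $(m,P)$ of two ordinary differential equations. For Lipschitz drifts and state-independent noise, Leparoux, Bonalli, H\'eriss\'e and Jean bounded the resulting error by a multiple of $\int\|P\|$, which has the same order as the covariance being approximated. We first determine the optimal constant in their estimate, in trace norm, and extend the estimate to Lipschitz state-dependent noise. Our main result concerns Gaussian or deterministic initial states and coefficients with bounded higher derivatives. The noise may be degenerate and state-dependent. Under a smallness condition computed from the planned trajectory, we bound the \emph{relative} error on the covariance at second order, with absolute constants and an optimal linear dependence on the dimension. The Gr\"onwall factor only multiplies an exponentially small remainder. As an application, consider a system with bounded derivatives whose linearization is uniformly excited by noise and initial uncertainty of size $\varepsilon$. If $P$ stays of order $\varepsilon^2$, the relative error is $O(\varepsilon^2)$ up to times of order $\varepsilon^{-2}$, and this horizon is optimal. Linear chance constraints are then evaluated to within $O(\varepsilon)$ for exponentially long times.
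\end{abstract}

\section{Introduction}

A motion plan for an uncertain system should reach its target while keeping the dispersion of the state small. Penalizing the covariance in the cost expresses this requirement, but the resulting stochastic optimal control problem is expensive to solve. Statistical linearization \cite{BJ,LBHJ} makes it deterministic: the mean $\mTr$ and covariance $\PTr$ of the state are replaced by the noiseless trajectory $m$ and the solution $P$ of a Lyapunov equation. Since the planner only sees $(m,P)$, one needs error estimates that can be evaluated from these curves and from the model.

Such an estimate was obtained by Leparoux, Bonalli, H\'eriss\'e and Jean \cite[Theorem~2]{LBHJ}. For a Lipschitz drift, a state-independent dispersion and bounded controls, they prove that
\begin{equation}\label{eq:old}
\sup_{t\le t_f}|\mTr(t)-m(t)|^2+\sup_{t\le t_f}\|\PTr(t)-P(t)\|\le C\int_0^{t_f}\|P(s)\|\dd s .
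\end{equation}
The right-hand side is of first order in $P$. Hence \eqref{eq:old} does not imply that the relative error on the covariance vanishes with the noise, and it says little about directions in which the variance is small. Moreover, $C$ grows exponentially with $t_f$, and state-dependent dispersions are left open in \cite[Section~5]{LBHJ}.

Other works on the accuracy of linearization fall into three families. The first one considers noise of size $\varepsilon\to0$ on a fixed time interval. For a fixed smooth system, the classical expansions \cite{Bla,FW} give errors of order $\varepsilon^2$ on the mean and $\varepsilon^4$ on the covariance, and we claim no novelty for these orders. The closest non-asymptotic result is that of Blake, Maclean and Balasuriya \cite{BMB}, who allow multiplicative noise and random initial states. Their pathwise error of order $\varepsilon^2$ gives a relative error of order $\varepsilon$ on a nondegenerate covariance, with constants coming from Gr\"onwall's inequality. Sanz-Alonso and Stuart \cite{SS} bound the relative entropy for additive nondegenerate noise, an approach adapted to chance constraints in \cite{WM}. Rates in the corresponding central limit theorem are obtained by Malliavin calculus in \cite{DH}.

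The second family addresses long horizons. Del Moral and Singh \cite{DS} prove time-uniform perturbation bounds under contraction conditions on the whole state space. Berglund and Gentz \cite{BG} show that paths of slow--fast systems remain for long times in tubes defined by a Lyapunov equation. The third family comes from guidance and navigation, where norms of higher derivatives, whitened by the linearized covariance, serve as indicators of nonlinearity \cite{KL,KHL}. To our knowledge, none of these works bounds the relative error on the covariance of a diffusion at second order with constants independent of the system, the dimension and the horizon.

In this paper we first settle what can be said under the hypotheses of \cite{LBHJ}. Proposition~\ref{prop:lip} gives the optimal constant in trace norm and covers Lipschitz state-dependent dispersions. It also shows that the first order and the exponential constant in \eqref{eq:old} are unavoidable in that class. We then assume a Gaussian, possibly deterministic, initial state and bounded higher derivatives. When $P(0)$ is invertible, our main result (Theorem~\ref{theo:main}) gives
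\[
\big\|P(t)^{-1/2}\PTr(t)P(t)^{-1/2}-I\big\|\le C\,\big(n(\eta^2+\theta)+\zeta(t)\big)\qquad\text{if }128\sqrt n\,\eta\le1 .
\]
Here $n$ is the dimension and $C$ is an absolute constant. The numbers $\eta$ and $\theta$ measure the nonlinearity at the scale of $P$, and are typically of order $\varepsilon$ and $\varepsilon^2$. The remainder $\zeta$ carries a factor $e^{-c/\eta^2}$. Each term of $n(\eta^2+\theta)$ is attained up to an absolute constant. If the first three derivatives of the drift are bounded and the dispersion is state-independent, it follows that the right-hand side of \eqref{eq:old} can be multiplied by $\sup_t\|P(t)\|$ (Theorem~\ref{theo:bounded}).

The proof uses several known ideas. The inverse covariance serves as a Lyapunov function, as in the analysis of the extended Kalman filter \cite{Reif}. We use Bismut's integration by parts formula \cite{Bis}, and we derive a Poincar\'e inequality from the martingale representation, in the spirit of \cite{CHL}. Dimension-explicit bounds on the mean and covariance of Gaussian approximations are known for static distributions \cite{KR}. The point here is to truncate the nonlinearity at a distance of order $1/\eta$ standard deviations from the plan. The truncated process then satisfies a Poincar\'e inequality with an absolute constant, and it stays exponentially close to the true process with high probability.

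Section~\ref{se:model} fixes the setting. Section~\ref{se:estimates} contains the error estimates and their optimality. Section~\ref{se:appl} applies them to chance constraints and to planning over long horizons.

\section{Modelling uncertainty via statistical linearization}\label{se:model}

We consider the It\^o control system
\begin{equation}\label{eq:sde}
\mathrm{d}x_t=f(x_t,u(t))\dd t+g(x_t,u(t))\dd W_t,\qquad x_0=x^0,\quad t\in[0,t_f],
\end{equation}
where $x_t\in\R^n$, $W$ is a $d$-dimensional Wiener process, and $x^0$ is square integrable and independent of $W$. The control $u$ is fixed, and we write $f_t=f(\cdot,u(t))$ and $g_t=g(\cdot,u(t))$. These maps are assumed Borel in $(t,x)$. A feedback law can be included in $f_t$ and $g_t$.

Let $\mTr(t)$ and $\PTr(t)$ be the mean and covariance of $x_t$. The statistical linearization of \eqref{eq:sde} is
\begin{equation}\label{eq:lin}
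\dot m=f_t(m),\qquad \dot P=AP+PA^\top+GG^\top,\qquad (m,P)(0)=(\mTr,\PTr)(0),
\end{equation}
where $A(t)=Df_t(m(t))$ and $G(t)=g_t(m(t))$. If $\Phi$ denotes the fundamental matrix of $A$, then for $s\le t$
\begin{equation}\label{eq:gram}
\begin{gathered}
P(t)=\Phi(t,s)P(s)\Phi(t,s)^\top+\Sigma(t,s),\\
\Sigma(t,s)=\int_s^t\Phi(t,\tau)G(\tau)G(\tau)^\top\Phi(t,\tau)^\top\dd\tau .
\end{gathered}
\end{equation}
In robust motion planning, penalties $\tr(Q\PTr)$ with $Q\succeq0$ are replaced by $\tr(QP)$, and chance constraints are evaluated as if $x_t$ had law $\mathcal N(m,P)$. We want to quantify both substitutions.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Derivatives are measured by their norms as multilinear maps. For these norms and for $L^p$ norms, the space $\R^{n\times d}$ of dispersion matrices carries the Frobenius norm.

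\section{Sharp justification of statistical linearization}\label{se:estimates}

We start with the Lipschitz class. The extremal example for that class shows which additional hypotheses are needed for a better order of accuracy.

\subsection{Optimal estimate for Lipschitz systems}

\begin{assu}\label{assu:lip}
Each $f_t$ is $C^1$, and for all $t,x,x'$
\[
\|Df_t(x)\|\le\varphi(t),\qquad \|g_t(x)-g_t(x')\|_F\le\psi(t)|x-x'| .
\]
The functions $\varphi$, $\psi^2$, $|f_t(0)|$ and $\|g_t(0)\|_F^2$ are integrable on $[0,t_f]$.
\end{assu}

The setting of \cite[Proposition~1]{LBHJ} is the case $\psi=0$. The constant there is an unspecified increasing function of $\int\varphi$. We set
\[
L=\int_0^{t_f}\varphi\dd s,\qquad B=\Big(\int_0^{t_f}\psi^2\dd s\Big)^{1/2},\qquad b=B+B^2 .
\]

\begin{prop}\label{prop:lip}
Under Assumption~\ref{assu:lip},
\begin{multline}\label{eq:lip}
\sup_{t\le t_f}|\mTr(t)-m(t)|^2+\sup_{t\le t_f}\|\PTr(t)-P(t)\|_1\\
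\le 2e^{b}\Big((1+e^{2L})\int_0^{t_f}\varphi\,\tr P\dd s+b\,e^{4L}\tr P(t_f)\Big).
\end{multline}
When $\psi=0$, the constant $2(1+e^{2L})$ is the smallest possible, for every $L>0$ and every $n$.
\end{prop}

\begin{proof}
Let $\mu=\mTr-m$, $p=\tr P$ and $q=\E|x_t-m|^2=|\mu|^2+\tr\PTr$. Let $F=f_t(x_t)-f_t(m)$. It\^o's formula gives
\[
\dot\mu=\E F,\qquad \dot\PTr=\Cov(F,x_t)+\Cov(x_t,F)+\E\big[g_t(x_t)g_t(x_t)^\top\big].
\]
Two applications of the Cauchy--Schwarz inequality, the second one in $\R^2$, yield
\[
|\mu|\,|\E F|+\|\Cov(F,x_t)\|_1\le|\mu|\,|\E F|+\|F-\E F\|_{L^2}\sqrt{\tr\PTr}\le\sqrt q\,\|F\|_{L^2}\le\varphi q .
\]
We also have $\|AP+PA^\top\|_1\le2\varphi p$. Put $\ell=(1+1/B)\psi^2$ if $B>0$ and $\ell=0$ otherwise, so that $\int\ell=b$. Almost everywhere,
\[
\big\|\E[g_t(x_t)g_t(x_t)^\top]-GG^\top\big\|_1\le2\psi\|G\|_F\sqrt q+\psi^2q\le \ell q+B\|G\|_F^2 .
\]
Define $\mathcal E(t)=\int_0^t\big(2|\mu||\dot\mu|+\|\dot\PTr-\dot P\|_1\big)\dd s$. The left-hand side of \eqref{eq:lip} is at most $\mathcal E(t_f)$, and $q\le p+\mathcal E$. Therefore
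\[
\dot{\mathcal E}\le(2\varphi+\ell)\mathcal E+(4\varphi+\ell)p+B\|G\|_F^2 .
\]
With $L_s=\int_0^s\varphi$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
\mathcal E(t_f)\le e^{b+2L}\Big(4\int_0^{t_f}e^{-2L_s}\varphi p\dd s+\int_0^{t_f}\big(\ell p+B\|G\|_F^2\big)\dd s\Big).
\end{equation}
By \eqref{eq:lin},
\begin{equation}\label{eq:mono}
\frac{\mathrm d}{\mathrm ds}\big(e^{2L_s}p\big)\ge\|G\|_F^2\ge 0 .
\end{equation}
Thus $\sup p$ and $\int\|G\|_F^2$ are both at most $e^{2L}p(t_f)$, and the second integral in \eqref{eq:gron} is at most $2be^{2L}p(t_f)$.

For the first integral we may assume $L>0$. The function $e^{-2L_s}$ is nonincreasing and $e^{2L_s}p$ is nondecreasing. Chebyshev's integral inequality for the measure $\varphi e^{-2L_s}\dd s$ then gives
\[
\int_0^{t_f}e^{-2L_s}\varphi p\dd s\le\frac{\int_0^{t_f}\varphi e^{-4L_s}\dd s}{\int_0^{t_f}\varphi e^{-2L_s}\dd s}\int_0^{t_f}\varphi p\dd s=\frac{1+e^{-2L}}2\int_0^{t_f}\varphi p\dd s .
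\]
This proves \eqref{eq:lip}.

For optimality it suffices to take $n=1$, since constant coordinates can be added. Let $t_f=L$, $g=0$ and $f(x)=x-2\tanh x$, so that $\varphi=1$ is admissible. Let $x^0=z\xi$, where $z>0$ and $\xi$ is symmetric with $0<\E\xi^2<\infty$. Then $\mTr=m=0$ and $P(t)=z^2e^{-2t}\E\xi^2$. Since $|x_t-e^tx^0|\le2e^t$, we have $\PTr(L)/z^2\to e^{2L}\E\xi^2$ as $z\to\infty$. Hence
\[
\frac{\PTr(L)-P(L)}{\int_0^LP\dd s}\longrightarrow\frac{2(e^{2L}-e^{-2L})}{1-e^{-2L}}=2(1+e^{2L}).\qedhere
\]
\end{proof}

\begin{rem}\label{rem:need}
The optimal constant is approached with arbitrarily small $P$, in two ways. One can keep the smooth drift above and take $\xi\in\{-1,0,1\}$ with $\Pr[\xi\ne0]$ small, since the last quotient does not depend on this probability. One can also take $\xi$ Gaussian and replace $(f,x^0)$ by $(\delta f(\cdot/\delta),\delta x^0)$ with $\delta$ small. An estimate of higher order in $P$ therefore needs both a restriction on the initial law and more control on $f$ than a Lipschitz bound.
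\end{rem}

\subsection{Relative estimates for smooth systems}

\begin{assu}\label{assu:smooth}
The following conditions hold.
\begin{itemize}
\item The initial state $x^0$ is Gaussian, possibly degenerate.
\item Each $f_t$ is $C^3$ and each $g_t$ is $C^2$. The quantities $f_t(0)$, $Df_t(0)$, $g_t(0)$, $D^2f_t(x)$, $D^3f_t(x)$, $Dg_t(x)$ and $D^2g_t(x)$ are bounded in $(t,x)$.
\item The solutions $x_t$ and $m(t)$ exist on $[0,t_f]$.
\end{itemize}
\end{assu}

No ellipticity or stability is assumed. To measure errors relative to $P$ even when $P$ is singular, we call \emph{envelope} any Lipschitz curve $S$ of positive definite matrices on $[0,t_f]$ such that
\begin{equation}\label{eq:env}
S\succeq P,\qquad \dot S\succeq AS+SA^\top\quad\text{a.e.}
\end{equation}
If $P(0)$ is invertible, the natural choice is $S=P$. In all cases, $P(t)+\delta\Phi(t,0)\Phi(t,0)^\top$ is an envelope for $\delta>0$.

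Fix an envelope and let $R=S^{1/2}$. The normalized state and the normalized nonlinear terms are
\begin{align*}
Y_t&=R^{-1}(x_t-m),\\
r_t(y)&=R^{-1}\big(f_t(m+Ry)-f_t(m)-ARy\big),\\
h_t(y)&=R^{-1}\big(g_t(m+Ry)-g_t(m)\big),
\end{align*}
where $R$, $m$ and $A$ are evaluated at time $t$. Let
\[
\kappa_j(t)=\sup_y\|D^jr_t(y)\|,\qquad \beta_j(t)=\sup_y\|D^jh_t(y)\| .
\]
Set $U(t,s)=R(t)^{-1}\Phi(t,s)R(s)$ and $w(t,s)=\|U(t,s)\|$. We will see that $w(t,s)\le1$ for $s\le t$. When $S=P$, formula \eqref{eq:gram} shows that $w(t,s)^2$ is the largest fraction of a variance at time $t$ that is inherited from time $s$. Define
\[
K_j=\sup_{t\le t_f}\int_0^tw(t,s)\kappa_j(s)\dd s,\qquad B_j=\sup_{t\le t_f}\Big(\int_0^tw(t,s)^2\beta_j(s)^2\dd s\Big)^{1/2},
\]
and
\[
\eta=K_2+B_1,\quad \theta=K_3+B_2,\quad H=\int_0^{t_f}(\kappa_2+\beta_1^2)\dd s,\quad \Lambda=\int_0^{t_f}(\kappa_1+\beta_1^2)\dd s .
\]
These numbers are determined by the model, the planned trajectory and the envelope. They are invariant under affine changes of the state coordinates, with $S$ transformed like a covariance. If $\eta=0$, then $r_t$ and $h_t$ vanish for almost every $t$ and the linearization is exact. We exclude this case from now on.

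\begin{theo}\label{theo:main}
There are absolute constants $c,C>0$ with the following property. Let Assumption~\ref{assu:smooth} hold, let $S$ be an envelope, and suppose that
\begin{equation}\label{eq:small}
128\sqrt n\,\eta\le1 .
\end{equation}
Then, at every $t\in[0,t_f]$ such that $\E|x_t|^4<\infty$,
\begin{align}
\big|S^{-1/2}(\mTr-m)\big|&\le C\big(n\eta+\zeta(t)\big),\label{eq:mean}\\
\big\|S^{-1/2}(\PTr-P)S^{-1/2}\big\|&\le C\big(n(\eta^2+\theta)+\zeta(t)\big),\label{eq:cov}
\end{align}
where $\zeta(t)=(1+H)\big(1+\|Y_t\|_{L^4}^2\big)e^{-c/\eta^2}$. Moreover, even without \eqref{eq:small},
\begin{equation}\label{eq:four}
\|Y_t\|_{L^4}^2\le5n\,e^{24\Lambda},\qquad\text{so that}\qquad \zeta(t)\le6n(1+H)\,e^{24\Lambda-c/\eta^2}.
\end{equation}
\end{theo}

\begin{rem}
Take $S=P$ and let $\delta$ be the right-hand side of \eqref{eq:cov}. Then $(1-\delta)P\preceq\PTr\preceq(1+\delta)P$. In particular $|\tr(Q\PTr)-\tr(QP)|\le\delta\tr(QP)$ for every penalty $Q\succeq0$.
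\end{rem}

The proof is given in Section~\ref{sse:proof}. We first deduce a statement in the form of \eqref{eq:old}. Its constant does not depend on the control when the derivative bounds hold uniformly on the control set.

\begin{theo}\label{theo:bounded}
Let Assumption~\ref{assu:smooth} hold, with $\|D^jf_t\|\le M$ for $j=1,2,3$ and $\|D^jg_t\|\le\gamma\le M$ for $j=1,2$. There is a constant $C$, depending only on $n$, $M$ and $t_f$, such that for all $t\in[0,t_f]$
\begin{equation}\label{eq:bounded}
|\mTr(t)-m(t)|^2+\|\PTr(t)-P(t)\|\le C\,\|P(t)\|\Big(\int_0^t\|P(s)\|\dd s+\gamma^2\Big).
\end{equation}
For a state-independent dispersion one can take $\gamma=0$.
\end{theo}

\begin{proof}
We work on $[0,t]$, with constants depending on $n$, $M$ and $t_f$. For $\delta>0$ let $\sigma(s)^2=e^{4Ms}(\tr P(s)+\delta)$. By \eqref{eq:mono} with $\varphi=M$, we have $(\sigma^2)'\ge2M\sigma^2$, so $S=\sigma^2I$ is an envelope. For this envelope
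\[
\kappa_1\le2M,\quad\kappa_2\le M\sigma,\quad\kappa_3\le M\sigma^2,\quad\beta_1\le\gamma,\quad\beta_2\le\gamma\sigma .
\]
Put $\mathcal I=\int_0^t\sigma^2\dd s+\gamma^2$. Since $w\le1$, we get $\eta^2+\theta\le C\mathcal I$ and $\Lambda\le C$.

If $\mathcal I$ is below a small constant $c_0$, then \eqref{eq:small} holds, $H\le C$, and $\zeta(t)\le Ce^{-c/\eta^2}\le C\eta^2$. By \eqref{eq:mean} and \eqref{eq:cov}, the left-hand side of \eqref{eq:bounded} is at most $C\sigma(t)^2\mathcal I$. If $\mathcal I\ge c_0$, the left-hand side is at most $\sigma(t)^2(\E|Y_t|^2+1)$, which is again at most $C\sigma(t)^2\mathcal I$ by \eqref{eq:four}. It remains to let $\delta\to0$.
\end{proof}

\subsection{Proof of the relative estimates}\label{sse:proof}

In this subsection $C$ denotes absolute constants. The normalized state satisfies
\[
\mathrm dY_t=\big(\cA Y_t+r_t(Y_t)\big)\dd t+\big(\cG+h_t(Y_t)\big)\dd W_t,\qquad \cA=R^{-1}(AR-\dot R),\quad \cG=R^{-1}G .
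\]
The fundamental matrix of $\cA$ is $U$. By \eqref{eq:env},
\begin{equation}\label{eq:diss}
\cA+\cA^\top=R^{-1}(AS+SA^\top-\dot S)R^{-1}\preceq0 ,
\end{equation}
which shows that $w\le1$. Let $Z$ solve $\mathrm dZ_t=\cA Z_t\dd t+\cG\dd W_t$ with $Z_0=Y_0$. Then $Z_t$ is a centered Gaussian vector with covariance $R^{-1}PR^{-1}\preceq I$. In particular $\E|Z_t|^2\le n$, $\E|Z_t|^4\le3n^2$, and $\|Z_t\|_{L^p}\le\sqrt{n+p}$ for $p\ge2$.

\paragraph{The fourth moment.}
Suppose $\Lambda<\infty$. We have $|r_t(y)|\le\kappa_1|y|$ and $\|h_t(y)\|_F\le\beta_1|y|$. By It\^o's formula and \eqref{eq:diss}, the drift of $|Y-Z|^4$ is at most
\[
4\kappa_1|Y-Z|^3|Y|+6\beta_1^2|Y-Z|^2|Y|^2\le48(\kappa_1+\beta_1^2)\big(|Y-Z|^4+|Z|^4\big).
\]
Localization, Gr\"onwall's inequality and Fatou's lemma give $\E|Y_t-Z_t|^4+3n^2\le3n^2e^{48\Lambda}$. Hence $\E|Y_t|^4\le24n^2e^{48\Lambda}$, which proves \eqref{eq:four}. Gr\"onwall's inequality is not used again in this proof.

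\paragraph{The truncated system.}
Assume \eqref{eq:small} from now on, and set
\[
\rho=\frac1{16\eta}\ge8\sqrt n,\qquad \omega=2^{-\rho^2/32}.
\]
Choose a smooth $\chi:\R^n\to[0,1]$ with $\chi(y)=1$ for $|y|\le\rho$, $\chi(y)=0$ for $|y|\ge2\rho$, and $|\nabla\chi|\le2/\rho$. Let $\tilde r_t=\chi r_t$ and $\tilde h_t=\chi h_t$. Since $r_t$, $Dr_t$ and $h_t$ vanish at the origin, we have, with $\langle y\rangle=\min(|y|,2\rho)$,
\begin{equation}\label{eq:trunc}
|\tilde r_t(y)|\le\tfrac12\kappa_2\langle y\rangle^2,\quad \|D\tilde r_t(y)\|\le3\kappa_2\langle y\rangle,\quad \|\tilde h_t(y)\|_F\le\beta_1\langle y\rangle,\quad \|D\tilde h_t(y)\|\le5\beta_1 .
\end{equation}
Taylor's formula for $|y|\le\rho$, and \eqref{eq:trunc} for $|y|>\rho$, also give
\begin{equation}\label{eq:taylor}
\begin{aligned}
\|D\tilde r_t(y)-D^2r_t(0)[y,\cdot]\|&\le(\kappa_3+64\eta\kappa_2)|y|^2,\\
\|\tilde h_t(y)-Dh_t(0)[y]\|_F&\le(\beta_2+32\eta\beta_1)|y|^2 .
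\end{aligned}
\end{equation}
Let $X$ solve the equation of $Y$ with $(r,h)$ replaced by $(\tilde r,\tilde h)$ and $X_0=Y_0$. Its coefficients are globally Lipschitz, so its moments are bounded on $[0,t_f]$. By variation of constants,
\begin{equation}\label{eq:N}
N_t:=X_t-Z_t=\int_0^tU(t,s)\tilde r_s(X_s)\dd s+\int_0^tU(t,s)\tilde h_s(X_s)\dd W_s .
\end{equation}

We will use the following inequalities repeatedly. Let $p\ge2$, and let $F,\Gamma$ be progressive processes with $\|F_s\|_{L^p}\le\alpha\kappa_2(s)$ and $\|\Gamma_s\|_{L^p}\le\alpha'\beta_1(s)$. Then
\begin{equation}\label{eq:conv}
\Big\|\int_0^tU(t,s)F_s\dd s\Big\|_{L^p}\le\alpha K_2,\qquad \Big\|\int_0^tU(t,s)\Gamma_s\dd W_s\Big\|_{L^p}\le\sqrt{p-1}\,\alpha'B_1 .
\end{equation}
The first is Minkowski's inequality. The second follows from the dimension-free bound $\|\int\Gamma\dd W\|_{L^p}^2\le(p-1)\int\|\Gamma_s\|_{L^p}^2\dd s$, which is obtained by applying It\^o's formula to $|\cdot|^p$ and then H\"older's inequality.

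\begin{lem}\label{lem:mom}
Let $J_t=\rho^{-1}|X_t|^2\one_{\{|X_t|>\rho\}}$. For all $t\in[0,t_f]$,
\[
\|X_t\|_{L^2}\le2\sqrt n,\qquad|\E X_t|\le2n\eta,\qquad\|X_t\|_{L^4}\le\rho,\qquad\|J_t\|_{L^2}\le\rho\omega .
\]
\end{lem}

\begin{proof}
By \eqref{eq:trunc}, \eqref{eq:N} and \eqref{eq:conv},
\[
\sup_t\|X_t\|_{L^2}\le\sqrt n+(\rho K_2+B_1)\sup_t\|X_t\|_{L^2}.
\]
Since $\rho K_2+B_1\le\rho\eta=1/16$, the first bound follows. Taking expectations in \eqref{eq:N} then gives $|\E X_t|\le2nK_2$. Finally, for $p=\rho^2/16\ge4$,
\[
\|X_t\|_{L^p}\le\sqrt{n+p}+2\rho^2K_2+2\sqrt p\,\rho B_1\le\Big(\frac{\sqrt5}8+\frac18+\frac1{32}\Big)\rho\le\frac\rho2 .
\]
This gives the third bound, and $\E J_t^2\le\rho^{2-p}\E|X_t|^p\le\rho^22^{-p}=\rho^2\omega^2$.
\end{proof}

\paragraph{Integration by parts.}
It is convenient to generate the initial state with the Wiener process. Adding zero columns to $g$, we may assume $d\ge n$. We start $W$, $X$ and $Z$ from $0$ at time $-1$. On $[-1,0)$ we let $\cA$, $\tilde r$ and $\tilde h$ vanish, and we take $\cG$ constant with $\cG\cG^\top=\Cov(Y_0)$. Since $Y_0$ is centered Gaussian, the joint law of $(X,Y,Z)$ on $[0,t_f]$ is unchanged. With $U(t,s)=U(t,0)$ for $s<0$, we have $Z_t=\int_{-1}^tU(t,s)\cG(s)\dd W_s$.

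We recall Bismut's formula; see \cite{Bis}, or \cite[Section~1.3 and Theorem~2.2.1]{Nua}. Let $X$ solve $\mathrm dX=b_t(X)\dd t+\sigma_t(X)\dd W$ from a deterministic point. Suppose that the coefficients are Borel, bounded at the origin, and $C^1$ in space with bounded derivatives. For a bounded progressive process $k$, let $V$ start from $0$ and solve
\[
\mathrm dV=\big(Db_t(X)V+\sigma_t(X)k_t\big)\dd t+D\sigma_t(X)[V]\dd W .
\]
Then every real $C^1$ function $F$ with bounded gradient satisfies
\begin{equation}\label{eq:bismut}
\E\Big[F(X_t)\int_{-1}^tk_s\cdot\mathrm dW_s\Big]=\E\big[\nabla F(X_t)\cdot V_t\big].
\end{equation}
In our case $V=V^0+\Delta$ on $[0,t_f]$, where $V^0_t=\int_{-1}^tU(t,s)\cG(s)k_s\dd s$ and
\begin{equation}\label{eq:Delta}
\Delta_t=\int_0^tU(t,s)\big(D\tilde r_s(X_s)V_s+\tilde h_s(X_s)k_s\big)\dd s+\int_0^tU(t,s)D\tilde h_s(X_s)[V_s]\dd W_s .
\end{equation}
Since $\Cov(Z_t)\preceq I$, the Cauchy--Schwarz inequality gives $|V_t^0|^2\le\int_{-1}^t|k_s|^2\dd s$ pathwise.

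\begin{lem}\label{lem:poinc}
For every $t\in[0,t_f]$ and every real $C^1$ function $F$ with bounded gradient,
\[
\Var F(X_t)\le4\,\E|\nabla F(X_t)|^2 .
\]
\end{lem}

\begin{proof}
Write $\|k\|^2=\E\int|k_s|^2\dd s$. By \eqref{eq:trunc} and Cauchy--Schwarz in time, the term containing $\tilde h_sk_s$ in \eqref{eq:Delta} has $L^2$ norm at most $2\rho B_1\|k\|$. Therefore
\[
\sup_s\|V_s\|_{L^2}\le(1+2\rho B_1)\|k\|+(6\rho K_2+5B_1)\sup_s\|V_s\|_{L^2}\le\tfrac98\|k\|+\tfrac38\sup_s\|V_s\|_{L^2}.
\]
The supremum is finite, so it is at most $2\|k\|$.

By It\^o's representation theorem, $F(X_t)-\E F(X_t)=\int_{-1}^tk^*\cdot\mathrm dW$ with $\|k^*\|^2=\Var F(X_t)$. Apply \eqref{eq:bismut} to bounded truncations of $k^*$ and pass to the limit. This gives $\|k^*\|^2\le2\|k^*\|\,\|\nabla F(X_t)\|_{L^2}$.
\end{proof}

The next lemma contains the cancellation that gives the second order.

\begin{lem}\label{lem:var}
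Fix $t\in[0,t_f]$ and a unit vector $v$. Let $\Delta$ correspond to the deterministic choice $k_s=\cG(s)^\top U(t,s)^\top v$, $s\le t$. Then
\[
\Var(v\cdot N_t)\le144\,n\eta^2,\qquad\|\Delta_t\|_{L^2}\le12\sqrt n\,\eta,
\]
and
\[
|\Var(v\cdot X_t)-\Var(v\cdot Z_t)|\le804\,n\eta^2+8n\theta .
\]
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:mom} and~\ref{lem:poinc} and by \eqref{eq:trunc}, the standard deviation of $v\cdot U(t,s)\tilde r_s(X_s)$ is at most $12\sqrt n\,w(t,s)\kappa_2(s)$. The stochastic integral in \eqref{eq:N} has $L^2$ norm at most $2\sqrt nB_1$. Minkowski's inequality gives the first bound.

For our choice of $k$ we have
\begin{equation}\label{eq:k}
\int_{-1}^tk_s\cdot\mathrm dW_s=v\cdot Z_t,\qquad v\cdot V^0_t=\int_{-1}^t|k_s|^2\dd s=\Var(v\cdot Z_t)\le1 .
\end{equation}
In particular $V^0$ is deterministic and $|V^0_s|\le1$ for $s\le t$. Substituting $V=V^0+\Delta$ in \eqref{eq:Delta} gives
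\[
\sup_{s\le t}\|\Delta_s\|_{L^2}\le6\sqrt nK_2+2\sqrt nB_1+5B_1+\tfrac38\sup_{s\le t}\|\Delta_s\|_{L^2}.
\]
Hence $\sup_{s\le t}\|\Delta_s\|_{L^2}\le12\sqrt n\,\eta$.

The expectation of $\Delta_t$ is of higher order. Indeed,
\[
\E\Delta_t=\int_0^tU(t,s)\Big(\E[D\tilde r_s(X_s)]V^0_s+\E[D\tilde r_s(X_s)\Delta_s]+\E[\tilde h_s(X_s)]k_s\Big)\dd s .
\]
The linear terms in \eqref{eq:taylor} contribute only through $\E X_s$. Lemma~\ref{lem:mom} therefore yields
\begin{align*}
\|\E D\tilde r_s(X_s)\|&\le2n\eta\kappa_2+4n(\kappa_3+64\eta\kappa_2),\\
\|\E\tilde h_s(X_s)\|_F&\le2n\eta\beta_1+4n(\beta_2+32\eta\beta_1),\\
|\E[D\tilde r_s(X_s)\Delta_s]|&\le3\kappa_2\|X_s\|_{L^2}\|\Delta_s\|_{L^2}\le72\,n\eta\kappa_2 .
\end{align*}
We integrate these bounds, using Cauchy--Schwarz for the term containing $k$, and obtain
\[
|\E\Delta_t|\le n\big(330\,\eta K_2+4K_3+130\,\eta B_1+4B_2\big)\le330\,n\eta^2+4n\theta .
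\]
By \eqref{eq:k} and \eqref{eq:bismut} with $F(y)=v\cdot y$, we have $\Cov(v\cdot N_t,v\cdot Z_t)=v\cdot\E\Delta_t$. Thus
\[
\Var(v\cdot X_t)-\Var(v\cdot Z_t)=2\,v\cdot\E\Delta_t+\Var(v\cdot N_t),
\]
and the last bound follows.
\end{proof}

\paragraph{Removing the truncation.}
The process $X$ may leave the ball of radius $\rho$ many times, and we have made no assumption on how fast it fluctuates. We therefore stop the difference $\Xi=Y-X$ instead. Let $\tau$ be the first time $t\in[0,t_f]$ at which $|\Xi_t|=\rho$, with $\tau=\infty$ if there is none.

\begin{lem}\label{lem:exit}
For all $t\in[0,t_f]$ we have $\|\Xi_t\one_{\{t\le\tau\}}\|_{L^2}\le2\rho\omega$. Moreover $\Pr[\tau\le t_f]\le24\rho H\omega^2$.
\end{lem}

\begin{proof}
We have $\Xi_0=0$ and $\mathrm d\Xi=(\cA\Xi+F)\dd s+\Gamma\dd W$, where $F_s=r_s(Y_s)-\tilde r_s(X_s)$ and $\Gamma_s=h_s(Y_s)-\tilde h_s(X_s)$.

Let $s\le\tau$. If $|X_s|\le\rho$, the truncation is inactive at $X_s$ and $|Y_s|\le2\rho$. Then $|F_s|\le2\rho\kappa_2|\Xi_s|$ and $\|\Gamma_s\|_F\le\beta_1|\Xi_s|$. If $|X_s|>\rho$, we have $|Y_s|\le2|X_s|$. Then $|F_s|\le\frac52\kappa_2|X_s|^2$ and $\|\Gamma_s\|_F\le3\beta_1|X_s|$. With $\Theta_s=(|\Xi_s|+J_s)\one_{\{s\le\tau\}}$, both cases give
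\[
|F_s|\one_{\{s\le\tau\}}\le3\rho\kappa_2\Theta_s,\qquad\|\Gamma_s\|_F\one_{\{s\le\tau\}}\le3\beta_1\Theta_s .
\]
On the event $\{t\le\tau\}$,
\[
\Xi_t=\int_0^tU(t,s)F_s\one_{\{s\le\tau\}}\dd s+\int_0^tU(t,s)\Gamma_s\one_{\{s\le\tau\}}\dd W_s .
\]
By \eqref{eq:conv} and Lemma~\ref{lem:mom}, $\|\Theta_t\|_{L^2}\le\frac3{16}\sup_s\|\Theta_s\|_{L^2}+\rho\omega$. The supremum is finite because $\Theta_s\le\rho+J_s$. Hence it is at most $2\rho\omega$, which proves the first claim.

For the second claim, It\^o's formula and \eqref{eq:diss} give
\[
\rho^2\Pr[\tau\le t_f]\le\E|\Xi_{\tau\wedge t_f}|^2\le\int_0^{t_f}(6\rho\kappa_2+9\beta_1^2)\,\E\Theta_s^2\dd s\le24\rho^3H\omega^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Estimate \eqref{eq:four} was proved above. By Lemmas~\ref{lem:mom} and~\ref{lem:exit},
\[
\E|\Xi_t|^2\le4\rho^2\omega^2+\big(\|Y_t\|_{L^4}+\rho\big)^2(24\rho H)^{1/2}\omega .
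\]
Define the absolute constant $c$ by $\omega=e^{-2c/\eta^2}$. Each fixed power of $\rho$ is at most $C\omega^{-1/2}$. Therefore $\eta^{-2}\E|\Xi_t|^2\le C\zeta(t)$, and
\[
\|\Xi_t\|_{L^2}\le\eta^2+\eta^{-2}\E|\Xi_t|^2\le\eta^2+C\zeta(t).
\]
Since $S^{-1/2}(\mTr-m)=\E X_t+\E\Xi_t$, Lemma~\ref{lem:mom} gives \eqref{eq:mean}.

For a unit vector $v$, Lemma~\ref{lem:poinc} gives $\Var(v\cdot X_t)\le4$. Hence
\[
|\Var(v\cdot Y_t)-\Var(v\cdot X_t)|\le4\|\Xi_t\|_{L^2}+\|\Xi_t\|_{L^2}^2\le4\eta^2+C\zeta(t).
\]
Finally, $v^\top S^{-1/2}(\PTr-P)S^{-1/2}v=\Var(v\cdot Y_t)-\Var(v\cdot Z_t)$. Applying Lemma~\ref{lem:var} and taking the supremum over $v$ proves \eqref{eq:cov}.
\end{proof}

\subsection{Optimality of the relative estimates}

Up to a factor $2$, the leading term in \eqref{eq:cov} equals $n(K_2^2+B_1^2+K_3+B_2)$. None of the four contributions can be reduced by more than an absolute constant.

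\begin{prop}\label{prop:sharp}
There is an absolute constant $c'>0$ with the following property. Let $n\ge2$, $t_f=1$, $x^0\sim\mathcal N(0,I)$ and $S=P$. Let $\mathcal K$ be one of $K_2^2$, $B_1^2$, $K_3$, $B_2$. There is a family of systems satisfying Assumption~\ref{assu:smooth} along which $\mathcal K\to0^+$, $\eta^2+\theta+\zeta(1)\sim\mathcal K$, and
\[
\big\|P(1)^{-1/2}\PTr(1)P(1)^{-1/2}-I\big\|\ge c'n\mathcal K .
\]
For $\mathcal K=K_2^2$, the left-hand side of \eqref{eq:mean} at time $1$ is moreover at least $n\eta/4$.
\end{prop}

\begin{proof}
Let $e_1$ be the first basis vector and let $x'\in\R^{n-1}$ collect the last $n-1$ coordinates of $x$. Put $q(y)=|y|^2/(1+|y|^2)$. The suprema of the derivatives of orders one to three of $q(y)$ and of $q(y)y$ lie between two positive absolute constants. The four families below are indexed by $\delta\to0^+$. In each of them $m=0$ and $w=1$.

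(i) Take $f(x)=\frac\delta2|x'|^2e_1$ and $g=0$. Then $P=I$, $\eta=K_2=\delta$ and $\theta=0$. At time $1$, the first coordinate has mean $(n-1)\delta/2$ and variance $1+(n-1)\delta^2/2$.

(ii) Take $f=0$ and $g(x)=\delta e_1x'^\top$. Then $P=I$, $\eta=B_1=\delta$ and $\theta=0$. At time $1$, the first coordinate has variance $1+(n-1)\delta^2$.

(iii) Take $f(x)=\delta q(x/\sqrt n)x$ and $g=0$. Then $P=I$, $\eta=O(\delta)$, and $\theta=K_3$ is comparable to $\delta/n$. The derivative of $|x_t|^2$ is $2\delta q(x_t/\sqrt n)|x_t|^2$, which is nondecreasing in $t$. Jensen's inequality for $s\mapsto s^2/(1+s)$ gives $\E|x_1|^2\ge n(1+\delta)$. By invariance under orthogonal maps, $\PTr(1)\succeq(1+\delta)I$.

(iv) Take $f=0$, $d=1$ and $g(x)=(1+\delta q(x'/\sqrt n))e_1$. Then $P(t)=I+te_1e_1^\top$, $\eta=O(\delta)$, and $\theta=B_2$ is comparable to $\delta/n$. Let $s=|(x^0)'|^2/n$. At time $1$, the variance of the first coordinate exceeds $2$ by at least
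\[
2\delta\,\E\frac s{1+s}\ge2\delta\,\frac{(\E s)^2}{\E[s(1+s)]}\ge\frac\delta4 .
\]

In all four cases $H$ and $\|Y_1\|_{L^4}$ stay bounded as $\delta\to0$. Thus $\zeta(1)$ decays faster than any power of $\delta$.
\end{proof}

In example (i), the relative error equals $(n-1)\eta^2/2$ for every $\delta$. The scale $\eta\lesssim n^{-1/2}$ in \eqref{eq:small} is therefore necessary for a bounded relative error. Proposition~\ref{prop:horizon} below shows that the remainder $\zeta$ cannot be omitted either.

\section{Application: chance constraints and long horizons}\label{se:appl}

\subsection{Chance constraints}

In \cite[Section~4]{LBHJ}, actuator limits are written as constraints $\Pr[a^\top x_t\le z]\ge p$. These are replaced by
\[
a^\top m+\Psi^{-1}(p)\sqrt{a^\top Pa}\le z,
\]
where $\Psi$ is the standard normal distribution function. The following result bounds the error in this replacement. Its proof combines the previous lemmas with the Malliavin--Stein method \cite{NP}.

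\begin{prop}\label{prop:chance}
Let Assumption~\ref{assu:smooth} hold, let $P(0)$ be invertible, and suppose that \eqref{eq:small} holds for $S=P$. Then for all $t\in[0,t_f]$, $a\ne0$ and $z\in\R$,
\begin{equation}\label{eq:chance}
\Big|\Pr[a^\top x_t\le z]-\Psi\Big(\frac{z-a^\top m(t)}{\sqrt{a^\top P(t)a}}\Big)\Big|\le43\,n\eta+C(1+H)e^{-c/\eta^2},
\end{equation}
where $c,C>0$ are absolute constants.
\end{prop}

\begin{rem}
The Gr\"onwall exponent $\Lambda$ does not appear in \eqref{eq:chance}. If $\delta$ denotes the right-hand side and $p+\delta<1$, the linearized constraint at level $p+\delta$ implies the true constraint at level $p$.
\end{rem}

\begin{proof}
Let $v=R(t)a/|R(t)a|$. We must compare the distribution function of $v\cdot Y_t$ with that of $\xi=v\cdot Z_t$, which is standard normal because $S=P$. Put $\tilde\xi=v\cdot X_t=\xi+v\cdot N_t$.

For a continuous $\ell:\R\to[0,1]$, Stein's equation $\phi'(y)-y\phi(y)=\ell(y)-\E\ell(\xi)$ has a $C^1$ solution with $|\phi|\le\sqrt{\pi/2}$ and $|\phi'|\le2$ \cite[Theorem~3.3.1]{NP}. By \eqref{eq:bismut} and \eqref{eq:k},
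\[
\E[\xi\phi(\tilde\xi)]=\E[\phi'(\tilde\xi)(1+v\cdot\Delta_t)].
\]
Consequently
\[
\E\ell(\tilde\xi)-\E\ell(\xi)=-\E[\phi'(\tilde\xi)\,v\cdot\Delta_t]-\E[\phi(\tilde\xi)\,v\cdot N_t].
\]
By Lemmas~\ref{lem:mom} and~\ref{lem:var}, the absolute value of this difference is at most
\[
24\sqrt n\,\eta+\sqrt{\pi/2}\,(2n\eta+12\sqrt n\,\eta)\le42\,n\eta .
\]
By approximation, the same bound holds when $\ell$ is the indicator function of a half-line.

Finally, Lemma~\ref{lem:exit} gives
\[
\Pr[|\Xi_t|>\eta]\le24\rho H\omega^2+4\rho^2\omega^2\eta^{-2}\le C(1+H)e^{-c/\eta^2}.
\]
Since $v\cdot Y_t=\tilde\xi+v\cdot\Xi_t$ and $\Psi$ is $1$-Lipschitz, \eqref{eq:chance} follows.
\end{proof}

\subsection{The horizon of validity}

An estimate whose constant grows exponentially in time only covers horizons of order $\log(1/\varepsilon)$ for noise of size $\varepsilon$. We now show that a plan which keeps $P$ small remains reliable for much longer, provided that the noise reaches every direction through the linearized dynamics.

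\begin{assu}\label{assu:long}
Assumption~\ref{assu:smooth} holds, and there are $M>0$, $\lambda\in(0,1)$ and $\varepsilon\in(0,1]$ such that:
\begin{enumerate}
\item $\|D^jf_t\|\le M$ for $j=1,2,3$, and $\|D^jg_t\|\le M\varepsilon$ for $j=1,2$;
\item $P(t)\preceq\varepsilon^2I$ for all $t\in[0,t_f]$;
\item $P(0)\succeq\lambda\varepsilon^2I$, and $\Sigma(t,t-1)\succeq\lambda\varepsilon^2I$ for all $t\in[1,t_f]$.
\end{enumerate}
\end{assu}

The last two conditions concern only the computed solution of \eqref{eq:lin}. They allow degenerate noise, such as noise acting on accelerations only. They force the linearized flow to be stable, but the system may be unstable away from the planned trajectory.

\begin{coro}\label{coro:long}
There are $\varepsilon_0,c_1,C_1>0$, depending only on $n$, $M$ and $\lambda$, such that the following holds under Assumption~\ref{assu:long} with $\varepsilon\le\varepsilon_0$. For $t\le\min(t_f,c_1\varepsilon^{-2})$,
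\[
|\mTr(t)-m(t)|\le C_1\varepsilon^2,\qquad(1-C_1\varepsilon^2)P(t)\preceq\PTr(t)\preceq(1+C_1\varepsilon^2)P(t).
\]
For $t\le\min(t_f,e^{c_1/\varepsilon^2})$, the left-hand side of \eqref{eq:chance} is at most $C_1\varepsilon$.
\end{coro}

\begin{proof}
Take $S=P$ and work on $[0,t]$, with constants depending on $n$, $M$ and $\lambda$. By \eqref{eq:gram}, $P(s)\succeq\lambda e^{-2M}\varepsilon^2I$ for all $s$. Thus $\|R\|\le\varepsilon$ and $\|R^{-1}\|\le C/\varepsilon$, which gives
\[
\kappa_1\le C,\qquad\kappa_2+\beta_1\le C\varepsilon,\qquad\kappa_3+\beta_2\le C\varepsilon^2 .
\]
For $s\ge1$, formula \eqref{eq:gram} also gives
\[
U(s,s-1)U(s,s-1)^\top=I-R(s)^{-1}\Sigma(s,s-1)R(s)^{-1}\preceq(1-\lambda)I .
\]
Together with $w\le1$, this implies $w(s,s')\le(1-\lambda)^{\lfloor s-s'\rfloor/2}$ for $s'\le s$. Hence $\eta\le C\varepsilon$ and $\theta\le C\varepsilon^2$ independently of $t$, while $H+\Lambda\le Ct$.

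For small $\varepsilon$, condition \eqref{eq:small} holds, and \eqref{eq:four} gives $\zeta(t)\le C(1+t)e^{Ct-c_2/\varepsilon^2}$ for some $c_2>0$. If $c_1$ is small enough, this is at most $C\varepsilon^2$ for $t\le c_1\varepsilon^{-2}$. Theorem~\ref{theo:main} then gives the first claim. The last term of \eqref{eq:chance} is at most $C(1+t)e^{-c_2/\varepsilon^2}$, which gives the second claim as soon as $c_1\le c_2/2$.
\end{proof}

The horizon $\varepsilon^{-2}$ for the covariance is optimal up to a constant factor.

\begin{prop}\label{prop:horizon}
For $\varepsilon\in(0,1]$, consider the scalar system
\[
\mathrm dx_t=(x_t-2\tanh x_t)\dd t+\sqrt2\,\varepsilon\dd W_t,\qquad x^0\sim\mathcal N(0,\varepsilon^2).
\]
It satisfies Assumption~\ref{assu:long} for every $t_f$, with $M$ and $\lambda$ absolute constants. Moreover $P(t)=\varepsilon^2$ and $\PTr(t)\ge e^{2t-9/\varepsilon^2}$ for all $t$.
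\end{prop}

\begin{proof}
Here $m=0$ and $A=-1$, so $P=\varepsilon^2$ and $\Sigma(t,t-1)=(1-e^{-2})\varepsilon^2$. By symmetry $\mTr=0$. Variation of constants gives $x_t\ge e^t(\xi_t-2)$, where $\xi_t=x^0+\sqrt2\,\varepsilon\int_0^te^{-s}\dd W_s$ is centered Gaussian with variance at least $\varepsilon^2$. Integrating the standard normal density over $[3/\varepsilon,3/\varepsilon+1]$, we get
\[
\Pr[x_t\ge e^t]\ge\Pr[\xi_t\ge3]\ge(2\pi)^{-1/2}e^{-8/\varepsilon^2}\ge e^{-9/\varepsilon^2}.
\]
The bound on $\PTr(t)=\E x_t^2$ follows.
\end{proof}

At time $5\varepsilon^{-2}$, the true variance in this example exceeds $e^{1/\varepsilon^2}$. For small $\varepsilon$, Corollary~\ref{coro:long} shows that chance constraints are still accurate at that time. Covariance penalties and chance constraints thus have different horizons of validity.

\section{Conclusion and perspectives}

For Lipschitz systems with state-independent noise, the error of statistical linearization is of first order in the covariance, and its optimal constant in trace norm is $2(1+e^{2L})$. For Gaussian initial states, bounded higher derivatives and $128\sqrt n\,\eta\le1$, the relative error on the covariance is at most of order $n(\eta^2+\theta)$, up to a remainder caused by rare excursions. This leading term is optimal, and so is the resulting horizon $\varepsilon^{-2}$ under Assumption~\ref{assu:long}.

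Three limitations suggest further work. First, our derivative bounds are global in the state. A model with a singularity, such as the powered descent of \cite{LBHJ} at zero mass, is covered only after a modification away from the planned trajectory. Second, the absolute constants produced by the proof of Theorem~\ref{theo:main} are conservative, and would need to be improved before the estimate can serve as a numerical constraint. Third, Remark~\ref{rem:need} shows that some condition on the initial law is necessary, but we have not determined which non-Gaussian laws allow a second-order estimate.

\end{document}
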